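# An anchor point and an accelerated homotopy approach to a smooth quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a quasiconvex function with an $L$-Lipschitz gradient can be minimized over a closed convex set, to accuracy $\varepsilon$, with $\sqrt{LR^2/\varepsilon}$ evaluations up to logarithmic factors, provided that an *anchor* is given. An anchor is a point, usually infeasible, whose value does not exceed the optimal value, and $R$ bounds the initial distance to a solution. This is the optimal bound of convex programming, although the gradient may vanish at nonoptimal points. If no anchor is given, suppose that the function falls at least $\Delta\ge0$ below the optimal value within distance $R$ of the start, and that normals to level sets are available. Then the deterministic complexity in high dimension is $LR^2/(\Delta+\varepsilon)+\sqrt{LR^2/\varepsilon}$, again up to logarithmic factors. Auxiliary convex programs over the feasible set are not counted.

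**Key Words.** Quasiconvexity, homotopy, acceleration, oracle complexity.

## 1 Introduction

A recurrent question in generalized convexity is how much of convex programming survives when only the level sets of the objective are convex. Thach and Kojima [16] treated this question for optimality conditions. They replaced the gradient by a quasisubdifferential and obtained a homotopy leading to the optimal set, but they did not bound the cost of reaching that set.

In cost, the two theories have stayed far apart. For a convex function with an $L$-Lipschitz gradient, $k$ evaluations give an error of order $LR^2/k^2$, and this is optimal in high dimension (Refs.[11,12]). For a quasiconvex function, the best dimension-free guarantee known to us is that of the normalized gradient method (Refs.[4,7,13]). It is of order $\|\nabla f(x^*)\|R/\sqrt k+LR^2/k$, where $x^*$ is a solution. Acceleration is known under quasar-convexity (Refs.[5,9]), but that condition excludes nonoptimal stationary points, which are the difficulty addressed in [16].

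In this paper we show that the convex rate holds, up to logarithmic factors, under an assumption made in [16] for technical reasons: the origin has a smaller value than every feasible point. We contract the feasible set to such a point and expand it again, keeping the objective value almost constant along the way. The method requires Lipschitz gradients and exact solutions of simple convex programs over the feasible set. It requires no lower bound on the gradient. It also covers maxima of smooth quasiconvex functions and smooth quasiconvex constraints, when each function has such a point of its own. When the point has to be found first, using normals to level sets, we determine the deterministic complexity in high dimension up to logarithmic factors.

Several ingredients have precedents. Contracted subproblems appear in Ref.[2], and acceleration by minimization over small balls in Ref.[1], both for convex functions. One-dimensional searches inside accelerated methods are used in Refs.[5,9,10]. Radial methods also work from reference points (Refs.[8,14,15]), but their accelerated rates rest on curvature assumptions that our level sets need not satisfy. The new step here is to obtain a deep cut from the mean value inequality along the homotopy parameter, where convexity is normally used.

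Section 2 states the main theorem. Section 3 describes the homotopy, and Section 4 shows how to follow it with gradients. Section 5 treats programs without a given anchor and proves the lower bounds. Section 6 contains concluding remarks.

## 2 An anchor point and the accelerated rate

We consider the program

$$\min\{f(x):x\in D\},\qquad f(x)=\max\{f_i(x):i=1,\dots,m\},\tag{1}$$

with optimal value $f^*$. The case of a single smooth function is $m=1$. Norms are Euclidean, and $B(z,r)$ denotes a closed ball. We assume the following, with $L$ and $R$ known.

(A1) Each $f_i:R^n\to R$ is quasiconvex and has an $L$-Lipschitz gradient.

(A2) $D$ is closed and convex, a point $z_0\in D$ is given, and (1) has an optimal solution $x^*\in B(z_0,R)$.

Replacing $D$ by $D\cap B(z_0,R)$, we suppose that $D\subseteq B(z_0,R)$. From (A1) we use the two standard facts

$$f_i(x)\le f_i(y)\ \Rightarrow\ \langle\nabla f_i(y),x-y\rangle\le0,\tag{2}$$

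$$|f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle|\le \tfrac L2\|x-y\|^2.\tag{3}$$

An *evaluation* returns the value and the gradient of each $f_i$ at one point, which may depend on $i$. We count evaluations only. The other operations are projections onto the intersection of $D$ with a half-space, and minimizations of a convex quadratic plus a maximum of $m$ affine functions over the intersection of $D$ with a ball. They are taken to be exact.

**Definition 2.1.** A point $o_i\in R^n$ is an *anchor* for $f_i$ if $f_i(o_i)\le f^*$.

For $m=1$, assumption (7) of [16] implies that the origin is an anchor. Given any points $o_1,\dots,o_m$ and $0<\varepsilon\le LR^2$, set

$$S=R+\max_i\|o_i-z_0\|,\qquad G=\max_i\|\nabla f_i(z_0)\|+LS,\qquad \Lambda=\ln\frac{4GS}{\varepsilon}.$$

Each $f_i$ is $G$-Lipschitz on $B(z_0,S)$, and

$$\varepsilon\le LS^2\le GS,\qquad \Lambda>1.\tag{4}$$

**Theorem 2.1.** Under (A1) and (A2), a deterministic method finds $x\in D$ with

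$$f(x)\le\max\{f^*,f_1(o_1),\dots,f_m(o_m)\}+\varepsilon$$

in

$$O\Big(\big(\sqrt{LR^2/\varepsilon}+\Lambda\big)\Lambda^3\Big)$$

evaluations, with an absolute implied constant. In particular, if the $o_i$ are anchors, then $f(x)\le f^*+\varepsilon$.

The proof is given in Section 4. The distance to the anchors enters only through a logarithm, and their depth below $f^*$ does not enter at all.

**Example 2.1.** Suppose that each $f_i$ is nondecreasing in every coordinate. Then $z_0-R(1,\dots,1)$ lies coordinatewise below $x^*$, so it is an anchor. After a change of sign, this covers the maximization of any smooth, monotone, quasiconcave utility function. For $f(x)=\max_i h_i(x_i)$ with smooth increasing $h_i$, the type considered in Example 3.1 of [16], one may take $o_i=z_0-Re_i$, where $e_i$ is the $i$-th unit vector. The derivatives $h_i'$ may have any number of zeros.

## 3 A contracting homotopy

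The homotopy of [16] grows a feasible point into $D$ while the objective value decreases. We start from the anchors instead, and use the sets

$$D_i(t)=(1-t)o_i+tD,\qquad 0\le t\le1.$$

We do not minimize over these sets. We only keep in each of them a point of low value.

A *state* consists of $t\in[0,1)$, two points $q,z\in D$ and a level $\tau$, such that the points $p_i=(1-t)o_i+tq$ satisfy $f_i(p_i)\le\tau$ for all $i$. Fix $\alpha\in(0,1)$, $\delta>0$ and $\eta\ge0$, and put $K=D\cap B(z,\delta)$.

**Definition 3.1.** A *step* at a state produces one of the following.

(S1) An *advance*: a point $w\in D$ with $f_i(p_i+\alpha(w-p_i))\le\tau+\eta$ for all $i$.

(S2) A *cut*: a set $H$, defined by one weak linear inequality, with $\{x:f(x)\le\tau\}\subseteq H$ and $H\cap K=\emptyset$.

After an advance we keep $z$ and set

$$t'=(1-\alpha)t+\alpha,\qquad q'=\frac{(1-\alpha)tq+\alpha w}{t'},\qquad \tau'=\tau+\eta.$$

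Then $q'\in D$ and $p_i'=p_i+\alpha(w-p_i)$, so this is again a state. After a cut we only replace $z$ by its projection onto $D\cap H$. The process starts from $t=0$, $q=z=z_0$ and a level $\tau_0\ge\max_i f_i(o_i)$.

**Theorem 3.1.** Let $T$ be a positive integer. Within $T+R^2/\delta^2+1$ steps, the process either shows that $f>\tau_0$ on $D$, or gives $q\in D$ with

$$f(q)\le\tau_0+T\eta+2GSe^{-\alpha T}.$$

*Proof.* Suppose that $x\in D$ and $f(x)\le\tau_0$. Every cut contains $x$. The projection $z'$ lies in $D\setminus K$, hence

$$\|z'-x\|^2\le\|z-x\|^2-\|z'-z\|^2\le\|z-x\|^2-\delta^2.$$

Therefore, if some $D\cap H$ is empty or more than $R^2/\delta^2$ cuts occur, no such $x$ exists.

Otherwise the process makes $T$ advances. At that moment $1-t\le e^{-\alpha T}$ and $f_i(p_i)\le\tau_0+T\eta$. Since $\|q-p_i\|\le2S(1-t)$, the assertion follows. □

**Example 3.1.** The optimality condition of [16] provides steps with $\eta=0$, without differentiability. Let $m=1$ and $o_1=0$. Let $f$ be $G$-Lipschitz and essentially quasiconvex in the sense of [16], and suppose that it does not attain its supremum. Write $p=p_1$, and let $y$ minimize $f$ over $K_\alpha=p+\alpha(K-p)$.

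If $f(y)\le\tau$, we have an advance. Otherwise $f(0)<f(y)$, and Theorem 3.1 of [16] gives a quasisubdifferential $v$ with $\langle v,\cdot\rangle\ge1$ on $K_\alpha$ and $\langle v,\cdot\rangle<1$ on $\{f<f(y)\}$. In particular $\langle v,p\rangle<1$, which forces $\langle v,\cdot\rangle>1$ on $K$. So $\{x:\langle v,x\rangle\le1\}$ is a cut.

Thus a minimization within radius $\alpha\delta$ yields a cut of the much larger depth $\delta$. This magnification is the source of the acceleration.

## 4 Computation of a step

The point $y$ of Example 3.1 may lie in an almost flat region, where an approximate minimizer gives no useful cut. We therefore search the contraction parameter for a place where the minimum value is rising. Take

$$\alpha=\frac12\sqrt{\frac{\varepsilon}{LR^2}},\qquad \mu=\frac{\varepsilon}{12\Lambda},\qquad L\alpha\delta^2=\frac{\mu}{16},\qquad \eta=3\mu\alpha.\tag{5}$$

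Then $\alpha\le1/2$ and $\delta^2=\alpha R^2/(48\Lambda)\le S^2$.

**Theorem 4.1.** With the parameters (5), a step can be computed at every state with $O(\Lambda^2)$ evaluations.

The proof uses a lemma on a regularized local problem. For $0\le s\le\alpha$ and $u,w\in K$, write $y_i(s,w)=p_i+s(w-p_i)$ and

$$\Phi_s(w)=\max_i f_i(y_i(s,w))+2Ls^2\|w-z\|^2,$$

$$\Psi_{s,u}(w)=\max_i\big\{f_i(y_i(s,u))+s\langle\nabla f_i(y_i(s,u)),w-u\rangle\big\}+2Ls^2\|w-z\|^2.$$

One evaluation determines $\Psi_{s,u}$. By (3),

$$|\Phi_s(w)-\Psi_{s,u}(w)|\le\tfrac12Ls^2\|w-u\|^2.\tag{6}$$

**Lemma 4.1.** Let $0<s\le\alpha$ and $0<\sigma\le1/2$. With $O(\ln(1/\sigma))$ evaluations one can find $u,v\in K$ such that $v$ minimizes $\Psi_{s,u}$ over $K$ and $\|v-u\|\le\sigma S$.

*Proof.* Put $\ell=Ls^2$. The function $\Phi_s-\frac32\ell\|\cdot\|^2$ is convex. Let $w^*$ minimize $\Phi_s$ over $K$. If $v$ minimizes $\Psi_{s,u}$ over $K$, then

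$$\Psi_{s,u}(w^*)-\Psi_{s,u}(v)\ge2\ell\|v-w^*\|^2,\qquad \Phi_s(v)-\Phi_s(w^*)\ge\tfrac32\ell\|v-w^*\|^2.$$

Adding these inequalities and using (6), we obtain

$$7\|v-w^*\|^2\le\|w^*-u\|^2+\|v-u\|^2\le3\|u-w^*\|^2+2\|v-w^*\|^2.$$

Hence $\|v-w^*\|^2\le\frac35\|u-w^*\|^2$. Start from $u=z$ and repeatedly replace $u$ by $v$. After $j$ replacements, $\|v-u\|\le2(3/5)^{j/2}\delta$, and $\delta\le S$. □

**The proof of Theorem 4.1.**

Let $\sigma=2^{-J}\alpha$, where $J$ is the least positive integer such that

$$\sigma\Big(\frac{G^4S^2}{L\mu^2\alpha^2}+10GS\Big)\le\frac\mu4.\tag{7}$$

By (4), $G^4S^2/L\le(GS)^4/\varepsilon$ and $\alpha^2\ge\varepsilon/(4GS)$. So $J$ and $\ln(1/\sigma)$ are $O(\Lambda)$. Moreover,

$$\sigma LS^2\le\sigma GS\le\mu/40.\tag{8}$$

*The search.* To test a number $s\in(0,\alpha]$, apply Lemma 4.1 and put $V(s)=\Psi_{s,u}(v)$. Call $s$ *low* if

$$V(s)\le\theta(s):=\tau+\mu(\alpha+s),$$

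and *high* otherwise. By (6), a low $s$ provides a point $w'=v\in K$ with

$$\Phi_s(w')\le\theta(s)+\tfrac12Ls^2\sigma^2S^2.\tag{9}$$

We also call $0$ low, since (9) then holds with $w'=z$. For every tested $s$,

$$V(s)\le\Phi_s(u)\le\tau+2sGS+\mu s/8.$$

Therefore a high $s$ satisfies

$$s>\frac{\mu\alpha}{2GS}.\tag{10}$$

First test $\alpha$. If it is low, then (8) and (9) give $\Phi_\alpha(w')\le\tau+3\mu\alpha$, and $w'$ is an advance. Otherwise $J$ bisections of $[0,\alpha]$ give a low $a$ and a high $b$ with $b-a=\sigma$. This takes $O(\Lambda^2)$ evaluations. It remains to construct a cut.

*The cut.* Let $u,v$ be the points computed for $b$. Put $y_i=y_i(b,u)$ and $g_i=\nabla f_i(y_i)$. By the minimax theorem there are $\lambda_i\ge0$ with sum $1$, positive only at indices attaining the maximum in $\Psi_{b,u}(v)$, such that $v$ minimizes

$$\psi(w)=\sum_i\lambda_if_i(y_i)+b\langle g,w-u\rangle+2Lb^2\|w-z\|^2,\qquad g=\sum_i\lambda_ig_i,$$

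over $K$. In particular,

$$\psi(w)\ge V(b)+2Lb^2\|w-v\|^2\qquad\forall w\in K.\tag{11}$$

Define

$$H=\Big\{x:\sum_i\lambda_i\langle g_i,x-y_i\rangle\le0\Big\}.$$

If $\lambda_i>0$, then by (5) and (8),

$$f_i(y_i)\ge V(b)-bG\sigma S-2Lb^2\delta^2>\theta(b)-\frac{\mu b}{40}-\frac{\mu b}8>\tau.$$

So (2) shows that $H$ contains $\{f\le\tau\}$.

*The slope.* To prove that $H$ misses $K$, we first show that

$$P:=\sum_i\lambda_i\langle g_i,v-p_i\rangle\ge\frac\mu2.\tag{12}$$

Let $w'$ satisfy (9) for $s=a$, and put $d=\|w'-v\|$. One has

$$y_i(a,w')-y_i=b(w'-u)-\sigma(w'-p_i).$$

This vector has norm at most $bd+3\sigma S$. Thus (3) gives

$$f_i(y_i(a,w'))\ge f_i(y_i)+b\langle g_i,w'-u\rangle-\sigma\langle g_i,w'-p_i\rangle-Lb^2d^2-9L\sigma^2S^2.$$

We average these inequalities with the weights $\lambda_i$. Note that $\sum_i\lambda_i\langle g_i,w'-p_i\rangle\le P+Gd$, and that

$$2L(b^2-a^2)\|w'-z\|^2\le4L\alpha\sigma\delta^2=\mu\sigma/4.$$

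Using (11) and $V(b)>\theta(b)$, we obtain

$$\begin{aligned}
\Phi_a(w')&\ge\psi(w')-\sigma P-\sigma Gd-Lb^2d^2-9L\sigma^2S^2-\mu\sigma/4\\
&\ge\theta(b)-\sigma P+(Lb^2d^2-\sigma Gd)-9L\sigma^2S^2-\mu\sigma/4\\
&\ge\theta(b)-\sigma P-\frac{\sigma^2G^2}{4Lb^2}-9L\sigma^2S^2-\mu\sigma/4.
\end{aligned}$$

Since $\theta(b)-\theta(a)=\mu\sigma$, comparison with (9) yields

$$P\ge\frac{3\mu}4-\sigma\Big(\frac{G^2}{4Lb^2}+10LS^2\Big).$$

By (10), (4) and (7), the subtracted term is at most $\mu/4$. This proves (12).

*The separation.* Let $w\in K$. The optimality of $v$ for $\psi$ gives

$$\langle g,w-v\rangle\ge-4Lb\langle v-z,w-v\rangle\ge-Lb\delta^2\ge-\mu/16,$$

because $\langle v-z,w-v\rangle\le\delta\|v-z\|-\|v-z\|^2\le\delta^2/4$. Finally,

$$w-y_i=(w-v)+(1-b)(v-p_i)+b(v-u).$$

As $b\le1/2$, it follows that

$$\sum_i\lambda_i\langle g_i,w-y_i\rangle\ge-\frac\mu{16}+\frac\mu4-\frac\mu{40}>0.$$

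Hence $H\cap K=\emptyset$. □

**Corollary 4.1.** Let $\tau_0\ge\max_if_i(o_i)$. With $O(\sqrt{LR^2/\varepsilon}\,\Lambda^3)$ evaluations one either shows that $f>\tau_0$ on $D$, or finds $q\in D$ with $f(q)\le\tau_0+\varepsilon$.

*Proof.* Take $T=\lceil\Lambda/\alpha\rceil$ in Theorem 3.1. Then $T\eta\le6\mu\Lambda=\varepsilon/2$ and $2GSe^{-\alpha T}\le\varepsilon/2$. Since $R^2/\delta^2=48\Lambda/\alpha$, there are $O(\Lambda/\alpha)$ steps. Apply Theorem 4.1 to each of them. □

**The proof of Theorem 2.1.**

Put $\bar f=\max\{f^*,f_1(o_1),\dots,f_m(o_m)\}$. We maintain numbers $\tau_-,\tau_+$ and a point $x\in D$ such that

$$\max_if_i(o_i)\le\tau_-\le\bar f,\qquad f(x)\le\tau_+.$$

Initially $\tau_-=\max_if_i(o_i)$, $x=z_0$ and $\tau_+=f(z_0)$. Thus $W=\tau_+-\tau_-$ is at most $GS$.

While $W>\varepsilon$, apply Corollary 4.1 at the level $\tau_0=\tau_-+W/3$ with accuracy $\min\{W/3,LR^2\}$. In the first outcome, replace $\tau_-$ by $\tau_0$. In the second, replace $x$ by $q$ and $\tau_+$ by $\tau_0+W/3$. Either way $W$ is multiplied by $2/3$.

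There are $O(\Lambda)$ rounds, and each costs $O((1+\sqrt{LR^2/W})\Lambda^3)$ evaluations. Summing the geometric series gives the stated bound. At the end, $f(x)\le\bar f+\varepsilon$. □

Quasiconvexity was needed only to keep $x^*$ in the cuts. So Theorem 2.1 remains true if quasiconvexity is replaced by the condition that $\langle\nabla f_i(y),x^*-y\rangle\le0$ whenever $f_i(y)>f^*$. This is a form of star quasiconvexity (see Ref.[6]).

The method also handles constraints known only through evaluations. No jointly feasible point and no constraint qualification are required.

**Corollary 4.2.** Let (A1) hold, and let (A2) hold for the program

$$\min\{f_1(x):x\in D,\ f_i(x)\le0\quad i=2,\dots,m\},$$

whose optimal value is $v^*$. Suppose that $f_1(o_1)\le v^*$ and $f_i(o_i)\le0$ for $i\ge2$. Then $O(\sqrt{LR^2/\varepsilon}\,\Lambda^4)$ evaluations suffice to find $x\in D$ with $f_1(x)\le v^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for $i\ge2$.

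*Proof.* For $c\in[f_1(o_1),f_1(z_0)+GS]$, apply Corollary 4.1 to $\max\{f_1-c,f_2,\dots,f_m\}$ at level $0$ with accuracy $\varepsilon/2$. The first outcome implies $c<v^*$, so it cannot occur at the right endpoint. After $O(\Lambda)$ bisections we obtain the second outcome at some $c\le v^*+\varepsilon/2$. □

## 5 Programs without a given anchor

We now assume only that low points exist. Let $\Delta\ge0$.

(A3) For each $i$ there is $u_i\in B(z_0,R)$ with $f_i(u_i)\le f^*-\Delta$.

This always holds with $\Delta=0$. If $m=1$ and $\nabla f(x^*)\ne0$, it holds with some $\Delta>0$ after $R$ is doubled.

In this section an evaluation at $x$ also returns a *normal* for each $f_i$. This is a unit vector $\nu$ such that $\langle\nu,y-x\rangle\le0$ whenever $f_i(y)<f_i(x)$. Where the gradient does not vanish, we take the normalized gradient. Elsewhere the normal plays the role of the quasisubdifferential of [16]. We compute $\Lambda$ with $S=3R$.

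**Theorem 5.1.**

(i) Let (A1)–(A3) hold, with $\Delta$ known and $0<\varepsilon\le LR^2$. A deterministic method finds $x\in D$ with $f(x)\le f^*+\varepsilon$ in

$$O\Big(\frac{LR^2}{\Delta+\varepsilon}+\big(\sqrt{LR^2/\varepsilon}+\Lambda\big)\Lambda^3\Big)$$

evaluations.

(ii) There is an absolute constant $c_0>0$ with the following property. If $\Delta+\varepsilon\le c_0LR^2$ and $n$ is sufficiently large, then every deterministic method needs at least

$$c_0\Big(\frac{LR^2}{\Delta+\varepsilon}+\sqrt{LR^2/\varepsilon}\Big)$$

evaluations to reach this accuracy on some program satisfying (A1)–(A3). One may take $m=1$ and a function all of whose local minimizers are global. The second term is necessary even when an anchor is given.

Part (i) rests on the following version of Nesterov's estimate [13].

**Lemma 5.1.** For every integer $k\ge4$, using $k+1$ evaluations one finds points $o_i\in B(z_0,2R)$ with $f_i(o_i)\le f^*-\Delta+8LR^2/k$.

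*Proof.* Fix $i$ and put $r=2R/\sqrt k\le R$. Let $c=u_i-r\nabla f_i(u_i)/\|\nabla f_i(u_i)\|$, or $c=u_i$ if this gradient is zero. By (3), $f_i\le f_i(u_i)+2Lr^2$ on $B(c,r)$.

Start from $x_0=z_0$. Let $x_{j+1}$ be the projection of $x_j-r\nu_j$ onto $B(z_0,2R)$, where $\nu_j$ is the normal at $x_j$. If $f_i(x_j)>f_i(u_i)+2Lr^2$, then comparison with the point $c+r\nu_j$ gives $\langle\nu_j,x_j-c\rangle\ge r$. Hence

$$\|x_{j+1}-c\|^2\le\|x_j-c\|^2-r^2.$$

Since $\|z_0-c\|^2\le kr^2$, this cannot happen for all $j=0,\dots,k$. Take for $o_i$ the best of $x_0,\dots,x_k$. □

**The proof of Theorem 5.1.**

(i) With $k=\lceil16LR^2/(\Delta+\varepsilon)\rceil+4$, Lemma 5.1 gives $f_i(o_i)\le f^*+\varepsilon/2$. Apply Theorem 2.1 with accuracy $\varepsilon/2$.

(ii) By scaling, let $L=R=1$. Fix a unit vector $e$, and take $z_0=0$ and $D=B(0,1)\cap e^\perp$. It suffices to prove the two terms separately.

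For the second term we use the classical bound [11]. In high dimension, a deterministic first-order method needs a number of evaluations of order at least $\varepsilon^{-1/2}$ to minimize, within $\varepsilon$, convex functions with a 1-Lipschitz gradient and a minimizer in the unit ball. Given such a function $h$ on $e^\perp$, put $f(x+se)=h(x)+s$. Evaluations of $f$ reveal no more than those of $h$. Also $f(-e)=h(0)-1\le f^*-1/2$. So $-e$ is a known anchor, and (A3) holds.

For the first term we hide a smooth well behind the resisting function of [11], smoothed locally as in Ref.[3]. Put

$$N=\Big\lfloor\frac1{600(\Delta+\varepsilon)}\Big\rfloor,\qquad r=\frac1{4\sqrt N},\qquad\gamma=\frac r{2N},$$

and let $n\ge2N+1$. For orthonormal vectors $a_1,\dots,a_N\in e^\perp$, define

$$c'=2r\sum_ja_j,\qquad c=c'+\frac r2e,\qquad \ell_j(x)=r-j\gamma-\langle a_j,x\rangle,$$

$$h(x)=\max\Big\{0,\ \ell_1(x),\dots,\ell_N(x),\ \|x\|-1,\ \frac r{16}(\|x-c\|-r)\Big\}.$$

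The function $h$ is convex and 1-Lipschitz, and its zero set is $B(c,r)\subseteq B(0,1)$. Its Moreau envelope

$$\tilde h(x)=\min_y\{h(y)+4\|y-x\|^2/\gamma\}$$

is convex and nonnegative, has the same zero set, and has an $(8/\gamma)$-Lipschitz gradient. Set

$$f(x)=\frac\gamma{16}\tilde h(x)-\frac{r^2}{16}\Big(\max\Big\{0,1-\frac{\|x-c\|^2}{r^2}\Big\}\Big)^2.$$

Each of the two terms has a $\frac12$-Lipschitz gradient. At nonnegative levels the sublevel sets of $f$ are sublevel sets of $\tilde h$, and at negative levels they are balls or empty. So $f$ is quasiconvex, and its only local minimizer is $c$. The minimizer over $D$ is $c'$, and

$$f^*=-\frac9{4096N}<-\varepsilon,\qquad f^*-f(c)=\frac7{4096N}\ge\Delta.$$

Thus (A1)–(A3) hold, and no point with $f\ge0$ is $\varepsilon$-optimal.

When the method asks for the point $x_j$, choose $a_j$ orthogonal to $e,x_1,\dots,x_j,a_1,\dots,a_{j-1}$. On $B(x_j,\gamma/4)$ one then has $\ell_j\ge3r/8$, and $\ell_l<\ell_j$ for every $l>j$. The last entry in $h$ is at most $3r/16$ when $\|x\|\le2$, and at most $\|x\|-1$ otherwise. Hence, on this ball,

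$$h=\max\{\ell_1,\dots,\ell_j,\|\cdot\|-1\}>0.$$

The minimum defining the envelope of a convex 1-Lipschitz function is attained within distance $\gamma/8$ of $x$. Therefore $f$ near $x_j$ depends only on $a_1,\dots,a_j$, and the answers are consistent with all later choices. Moreover $f(x_j)>0$ and $\nabla f(x_j)\ne0$, so the normal gives no further information.

Counting the output as one more point, a method with fewer than $N$ evaluations fails. □

The number $\Delta$ is needed only to decide when to stop. For any $k\ge4$, Lemma 5.1 followed by Theorem 2.1 gives an error of at most $\varepsilon+\max\{0,8LR^2/k-\Delta\}$. So, on every fixed program satisfying (A1)–(A3) with $\Delta>0$, a budget of $k$ evaluations gives an error $O(k^{-2}\ln^6k)$.

## 6 Conclusions

For smooth quasiconvex programs, the extra deterministic cost over convex programming is, up to logarithmic factors, the cost of finding an approximate anchor while ignoring the constraints. Once such a point is known, a contracting homotopy carries it to the feasible set at the accelerated rate, and vanishing gradients along the way do no harm.

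We have not tried to minimize the powers of $\Lambda$, and we do not know whether any logarithmic factor is necessary. The lower bound is proved only for deterministic methods in high dimension. Theorem 3.1 uses no smoothness beyond a Lipschitz bound, so it is natural to ask whether steps computed from higher derivatives also attain the optimal convex rates. We leave this question open.

## References

[1] Carmon Y., Jambulapati A., Jiang Q., Jin Y., Lee Y.T., Sidford A., and Tian K., (2020) **Acceleration with a ball optimization oracle,** Advances in Neural Information Processing Systems 33.

[2] Doikov N., and Nesterov Yu., (2020) **Contracting proximal methods for smooth convex optimization,** SIAM J. Optim. 30, 3146-3169.

[3] Guzmán C., and Nemirovski A., (2015) **On lower complexity bounds for large-scale smooth convex optimization,** J. Complexity 31, 1-14.

[4] Hazan E., Levy K.Y., and Shalev-Shwartz S., (2015) **Beyond convexity: stochastic quasi-convex optimization,** Advances in Neural Information Processing Systems 28.

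[5] Hinder O., Sidford A., and Sohoni N.S., (2020) **Near-optimal methods for minimizing star-convex functions and beyond,** Proc. 33rd Conference on Learning Theory.

[6] Khanh P.Q., and Lara F., (2025) **Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity,** arXiv:2510.24981.

[7] Kiwiel K.C., (2001) **Convergence and efficiency of subgradient methods for quasiconvex minimization,** Math. Prog. 90, 1-25.

[8] Liu N., and Grimmer B., (2023) **Gauges and accelerated optimization over smooth and/or strongly convex sets,** arXiv preprint.

[9] Martínez-Rubio D., (2025) **Smooth quasar-convex optimization with constraints,** arXiv preprint.

[10] Monteiro R.D.C., and Svaiter B.F., (2013) **An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods,** SIAM J. Optim. 23, 1092-1125.

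[11] Nemirovski A.S., and Yudin D.B., (1983) **Problem complexity and method efficiency in optimization,** Wiley, New York.

[12] Nesterov Yu., (1983) **A method of solving a convex programming problem with convergence rate $O(1/k^2)$,** Soviet Math. Dokl. 27, 372-376.

[13] Nesterov Yu., (1984) **Minimization methods for nonsmooth convex and quasiconvex functions,** Matekon 29, 519-531.

[14] Renegar J., (2016) **"Efficient" subgradient methods for general convex optimization,** SIAM J. Optim. 26, 2649-2676.

[15] Samakhoana T., and Grimmer B., (2024) **Scalable projection-free optimization methods via multiradial duality theory,** arXiv preprint.

[16] Thach P.T., and Kojima M., (1994) **A generalized convexity and a homotopy approach to a quasiconvex minimization,** RIMS Kôkyûroku 861, 77-94.
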